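# Worst-case optimal portfolios under stress scenarios: A short proof via hazard rates

Claude

*Autonomous unpublished manuscript*

**Abstract**

An investor with power or logarithmic utility trades in a multi-asset Black–Scholes market with constant coefficients. Finitely many stresses may hit this market, each at most once and no two simultaneously, at unknown times and in unknown order. Assuming that every stress causes a loss to the Merton portfolio, Korn and Müller showed that a minimum constant portfolio process is worst-case optimal, and they derived a verification theorem. We give a short, self-contained proof of both results under the same assumptions, for any number of stresses. The candidate strategy is obtained from scalar differential equations with a quadratic program on their right-hand side. Read as hazard rates, the Lagrange multipliers of this program provide weights on the possible stress times. One weighted average then shows that, for every competing strategy, there is a deterministic scenario in which it earns no more than the candidate guarantees. Neither an indifference frontier nor a dynamic programming principle is needed.

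**Keywords** Worst-case portfolio optimization · Stress scenarios · Minimum constant portfolio · Lagrange multipliers · Hazard rates

**JEL classification** G01 · G11 · G21 · G22

## 1 Introduction

A regulatory stress test prescribes how far asset prices fall, but it attaches neither a date nor a probability to the fall. An institution that wants to take such tests into account when investing may therefore judge a strategy by its expected utility under the least favourable timing of the stresses. Korn and Müller [7] formulate this problem for several stocks and several different stresses. They construct a so-called minimum constant portfolio process, prove its optimality [7, Proposition 5 and Theorem 2], and give a verification theorem for computing it [7, Theorem 3]. In this article we prove these results by a considerably shorter route.

The worst-case approach goes back to Korn and Wilmott [10], who treat logarithmic utility. It was developed further through indifference arguments by Korn and Menkens [6] and through systems of HJB inequalities by Korn and Steffensen [9]. The martingale approach of Seifried [13], see also [8], rests on a change-of-measure device, an indifference frontier and an indifference-optimality principle. Korn and Leoff [5] use Lagrange multipliers to determine the optimal strategy for several stocks and one crash. A random number of crashes is handled by a direct comparison of strategies in [1], and stochastic coefficients are studied with the martingale approach in [3].

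The work closest to ours is [7]; see also the thesis [11]. The proof in [7] is written for two stresses and power utility, and the extensions to more stresses and to logarithmic utility are outlined in remarks. It starts from the solutions of the stress-free and the one-stress problem and reduces the game to a single stopping time. A competing strategy is then modified at the first time it crosses a frontier, and the candidate is shown to be the best strategy below that frontier. Two additional lemmas compare the frontier with the losses of the Merton portfolio.

We keep the candidate of [7] and replace this chain of reductions by the following steps.

- We relax the equality constraint in the differential equation of [7] to an inequality. The equation becomes locally Lipschitz, and uniqueness of its solutions shows that the relaxation changes nothing.
- We obtain the guarantee of the candidate in all scenarios from one pathwise inequality.
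- We turn the Lagrange multipliers into hazard rates and average over the time and type of the next stress. This yields the matching upper bound for every strategy.
- We deduce the verification theorem from uniqueness for the same differential equation.

The argument covers any number of stresses and every relative risk aversion $\gamma>0$ at once, and it uses no earlier result on worst-case portfolios. It also shows that the market can restrict itself to deterministic stress times.

Several ingredients are classical. Bounding utility by its tangent and deflating wealth by marginal utility belong to the martingale method [4], and multipliers for portfolio constraints are central in [2]. Bounding a worst case by an average is the idea behind least favourable distributions [14]. Our Lemma 3 is a pathwise form of the change-of-measure device of [13], applied to the candidate only. To our knowledge, the new step is the choice of the worst-case scenario by means of the multipliers in Lemma 4.

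Section 2 describes the model. We construct the candidate in Sect. 3 and prove its optimality in Sect. 4. The verification theorem follows in Sect. 5.

## 2 Worst-case portfolio optimization

We work in the model of [7], but label sub-strategies by the set of stresses that are still outstanding.

**Market and stress scenarios.** Fix a horizon $T>0$ and a probability space with a filtration that satisfies the usual conditions. Let $W$ be a $d$-dimensional Brownian motion for this filtration. The interest rate $r$, the vector $\eta=b-r\underline 1$ of excess returns and the invertible volatility matrix $\sigma$ are constant.

The stresses are vectors $z^{(j)}\in[0,1)^d$, $j\in I=\{1,\dots,n\}$. Stress $j$ lowers the price of stock $i$ by the fraction $z^{(j)}_i$. A *scenario* $\xi=(\xi_j)_{j\in I}$ consists of stopping times with values in $[0,T]\cup\{\infty\}$ whose finite values are pairwise distinct on every path. Stress $j$ occurs at time $\xi_j$, and not at all if $\xi_j=\infty$. We write
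$$S(t)=\{j:\xi_j\ge t\},\qquad S(t+)=\{j:\xi_j>t\},$$
and abbreviate $S\setminus\{j\}$ by $S\setminus j$.

**Portfolio strategies.** The investor observes each stress and may rebalance after it.

**Definition 1** An admissible strategy is a family $\pi=(\pi_S)_{S\subseteq I}$ of predictable $\mathbb R^d$-valued processes with càdlàg paths such that $\pi_S(t)^Tz^{(j)}<1$ for all $j\in S$ and $t\in[0,T]$. In a scenario $\xi$, its wealth $X=X^{\pi,\xi}$ starts at $X(0-)=x>0$ and follows
$$dX(t)=X(t)\Big(\big(r+\pi_{S(t)}(t)^T\eta\big)dt+\pi_{S(t)}(t)^T\sigma\,dW(t)\Big)$$
between stresses. If stress $j$ occurs at time $t$, then $X(t)=\big(1-\pi_{S(t)}(t)^Tz^{(j)}\big)X(t-)$.

The inequality in this definition expresses that wealth stays positive in every scenario, cf. [7, Remark 1].

**The worst-case optimization problem.** Let $\gamma>0$, and let $U(y)=y^{1-\gamma}/(1-\gamma)$ for $\gamma\ne1$ and $U(y)=\ln y$ for $\gamma=1$. We consider
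$$\sup_{\pi}\ \inf_{\xi}\ \mathbb E\,U\big(X^{\pi,\xi}(T)\big) \tag{1}$$
over all admissible strategies and all scenarios. For $\gamma=1$ an undefined expectation is read as $-\infty$; this convention plays no role below. We set
$$\phi(p)=r+p^T\eta-\frac\gamma2\,p^T\sigma\sigma^Tp,\qquad \pi^*=\frac1\gamma(\sigma\sigma^T)^{-1}\eta,\qquad \phi^*=\phi(\pi^*).$$
The Merton portfolio $\pi^*$ is the unique maximizer of $\phi$, and $\nabla\phi(p)=\eta-\gamma\sigma\sigma^Tp=\gamma\sigma\sigma^T(\pi^*-p)$. As in [7], we assume throughout that
$$(\pi^*)^Tz^{(j)}>0\quad\text{for all } j\in I. \tag{2}$$
In particular, no $z^{(j)}$ is zero.

## 3 Relative worst-case loss and the candidate strategy

**The recursion.** For each $S\subseteq I$ we construct a function $N_S$ on $[0,T]$. It will turn out to be the fraction of wealth that the investor would give up to be rid of the stresses in $S$. We start with $N_\emptyset=0$ and $\bar\pi_\emptyset=\pi^*$.

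**Definition 2** Let $S\neq\emptyset$ and suppose that $N_{S\setminus j}$ is given for all $j\in S$. The relative worst-case loss of $p\in\mathbb R^d$ at time $t$ is
$$RL_S(t,p)=1-\min_{j\in S}\big(1-p^Tz^{(j)}\big)\big(1-N_{S\setminus j}(t)\big). \tag{3}$$

The function $N_S$ is to solve
$$N'(t)=\big(1-N(t)\big)\Big(\max_{p:\ RL_S(t,p)=N(t)}\phi(p)-\phi^*\Big),\qquad N(T)=0. \tag{4}$$

**A quadratic program.** We use three facts from convex analysis [12, Sects. 10, 17, 28]. A finite concave function on a Euclidean space is locally Lipschitz. Every element of a finitely generated cone is a non-negative combination of linearly independent generators (Carathéodory). Under affine constraints, the Karush–Kuhn–Tucker conditions are necessary and sufficient for a maximum of a differentiable concave function.

**Lemma 1** (Static problem) *Let $S\ne\emptyset$. For $c\in\mathbb R^S$ put $K(c)=\{p\in\mathbb R^d: p^Tz^{(j)}\le c_j \text{ for all } j\in S\}$.*

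1. *The function $\phi$ has a unique maximizer $\hat p(c)$ on $K(c)$. The map $\hat p$ is continuous, and $g(c)=\phi(\hat p(c))-\phi^*\le 0$ is locally Lipschitz.*
2. *A point $p\in K(c)$ equals $\hat p(c)$ if and only if $\nabla\phi(p)$ is a non-negative combination of those $z^{(j)}$ for which $p^Tz^{(j)}=c_j$.*

*Proof* Since the $z^{(j)}$ are non-negative and non-zero, $K(c)$ contains $-a\underline1$ for large $a$. As $\phi$ is strictly concave and tends to $-\infty$ at infinity, $\hat p(c)$ exists and is unique. The set $\{(c,p):p\in K(c)\}$ is convex, so $g$ is concave and finite, hence locally Lipschitz.

If $c_k\to c$, then $\phi(\hat p(c_k))\to\phi(\hat p(c))$. Thus $\hat p(c_k)$ is bounded, and each of its limit points maximizes $\phi$ on $K(c)$. This gives continuity. Part 2 is the Karush–Kuhn–Tucker condition. □

**Proposition 1** (Existence and uniqueness of the candidate) *For every non-empty $S\subseteq I$, Eq. (4) has a unique solution $N_S$ on $[0,T]$. It is continuously differentiable and non-increasing, with values in $[0,1)$. Along this solution, the maximum in (4) is attained at a unique point $\bar\pi_S(t)$. This point is continuous in $t$ and also maximizes $\phi$ on $\{p:RL_S(t,p)\le N_S(t)\}$.*

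*Proof* We use induction on $|S|$. The inequality $RL_S(t,p)\le N$ is equivalent to $p\in K(c(t,N))$, where
$$c_j(t,N)=1-\frac{1-N}{1-N_{S\setminus j}(t)},\qquad j\in S.$$

(i) Consider the relaxed equation
$$N'(t)=\big(1-N(t)\big)\,g\big(c(t,N(t))\big),\qquad N(T)=0. \tag{5}$$
Its right-hand side is continuous, and locally Lipschitz in $N$, so there is a unique maximal solution $N_S$. It satisfies
$$1-N_S(t)=\exp\int_t^Tg\big(c(s,N_S(s))\big)\,ds\in(0,1].$$
Hence $N_S$ is non-increasing, stays in $[0,1)$ and exists on all of $[0,T]$.

(ii) We claim that $\pi^*\notin K(c(t,N_S(t)))$ for all $t$. Suppose this fails at $t_0$, and let $a=N_S(t_0)$. Each $c_j(t,a)$ is non-decreasing in $t$, because $N_{S\setminus j}$ is non-increasing. Therefore $\pi^*\in K(c(t,a))$ and $g(c(t,a))=0$ for all $t\ge t_0$. The constant $a$ thus solves the differential equation in (5) on $[t_0,T]$, and uniqueness gives $a=N_S(T)=0$. But then $\pi^*\in K(c(T,0))=K(0)$, contrary to (2).

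(iii) By (ii), the graph of $N_S$ lies in the relatively open set $O=\{(t,N):RL_S(t,\pi^*)>N\}$. For $(t,N)\in O$, the point $\hat p=\hat p(c(t,N))$ differs from $\pi^*$. So $\nabla\phi(\hat p)\neq0$, and by Lemma 1 some constraint is active, that is, $RL_S(t,\hat p)=N$. Consequently, on $O$ the maximum in (4) is attained exactly at $\hat p$, and (4) coincides with (5).

It follows that $N_S$ solves (4). No other solution can branch off from it, since (4) is locally Lipschitz near its graph. Finally, $\bar\pi_S(t)=\hat p(c(t,N_S(t)))$ is continuous by Lemma 1. □

By construction,
$$\big(1-\bar\pi_S(t)^Tz^{(j)}\big)\big(1-N_{S\setminus j}(t)\big)\ \ge\ 1-N_S(t)\ >\ 0\qquad\text{for all } j\in S. \tag{6}$$
Hence $\bar\pi=(\bar\pi_S)_{S\subseteq I}$ is admissible, deterministic and bounded. We call stress $j\in S$ *binding* in state $S$ at time $t$ if the first inequality in (6) is an equality.

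**Remark 1** (*Connection to the existing literature*) For $S=\{j\}$ and $z=z^{(j)}$ we have $\bar\pi_S^Tz=N_S$, and Lemma 1 gives
$$\bar\pi_S(t)=\pi^*-\frac{z^T\pi^*-N_S(t)}{z^T(\sigma\sigma^T)^{-1}z}\,(\sigma\sigma^T)^{-1}z .$$
Substituting this into (4) gives the differential equation of the one-stress solution in [5] and [7, Theorem 1]. For $n=2$, therefore, $RL_I$ is the relative worst-case loss of [7, Definition 4], Eq. (4) is [7, Eq. (6)], and $\bar\pi$ is the process of [7, Proposition 5].

**Hazard rates.** We now rescale the multipliers of the quadratic program.

**Lemma 2** (Multipliers as hazard rates) *For every $S\subseteq I$ there are bounded Borel functions $h_{S,j}\ge0$ on $[0,T]$, $j\in S$, such that*
$$\nabla\phi(\bar\pi_S(t))=\sum_{j\in S}h_{S,j}(t)\,\frac{z^{(j)}}{1-\bar\pi_S(t)^Tz^{(j)}}, \tag{7}$$
*and $h_{S,j}(t)>0$ only if $j$ is binding in state $S$ at time $t$.*

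*Proof* For $S=\emptyset$ both sides vanish. Otherwise, let $A\subseteq S$ index a linearly independent family of stresses. Consider the set of times at which all $j\in A$ are binding and $\nabla\phi(\bar\pi_S(t))=\sum_{j\in A}\lambda_j(t)z^{(j)}$ with $\lambda_j(t)\ge0$. This set is closed, and the $\lambda_j$ are continuous on it.

By Lemma 1 and Carathéodory's theorem, these finitely many sets cover $[0,T]$. Enumerate them, use at each time the first one containing it, and set $\lambda_j(t)=0$ for $j\notin A$. Then $h_{S,j}=\lambda_j\,(1-\bar\pi_S^Tz^{(j)})$ has the required properties. □

## 4 The multi-stress worst-case problem

We will show that the value of (1) is $U(\kappa)$, where
$$\kappa=x\,\big(1-N_I(0)\big)\,e^{\phi^*T}.$$
Given a scenario, let $\bar X$ be the wealth of $\bar\pi$, let $\theta(t)=\sigma^T\bar\pi_{S(t)}(t)$, and define
$$G(t)=\exp\Big(\int_0^t\theta^TdW-\frac{1-\gamma}2\int_0^t|\theta|^2ds\Big).$$
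The process $G^{1-\gamma}$ is the stochastic exponential of $(1-\gamma)\int\theta^TdW$, and $\ln G=\int\theta^TdW$ if $\gamma=1$. Since $\theta$ is bounded, $G^{1-\gamma}$ and $U(\kappa G)$ are martingales for every $\gamma>0$. In every scenario we thus have
$$\mathbb E\,G(T)^{1-\gamma}=1,\qquad \mathbb E\,U(\kappa G(T))=U(\kappa). \tag{8}$$

**The guarantee of the candidate.**

**Lemma 3** (Wealth decomposition) *In every scenario,*
$$C(t):=\bar X(t)\,\big(1-N_{S(t+)}(t)\big)\,e^{\phi^*(T-t)}\ \ge\ \kappa\,G(t),\qquad t\in[0,T].$$
*Equality holds if each stress that occurs is binding in the state and at the time of its occurrence. Moreover, $C(T)=\bar X(T)$.*

*Proof* Between two stresses, in state $S$, Itô's formula and (4) give
$$d\ln\bar X=\Big(\phi(\bar\pi_S)-\frac{1-\gamma}{2}|\theta|^2\Big)dt+\theta^TdW,\qquad d\ln(1-N_S)=\big(\phi^*-\phi(\bar\pi_S)\big)dt .$$
The second identity is trivial for $S=\emptyset$. Hence $d\ln C=d\ln G$, so $C/G$ is constant between stresses, with initial value $C(0-)=\kappa$.

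When stress $j$ occurs in state $S$, the ratio $C/G$ is multiplied by
$$\frac{(1-\bar\pi_S^Tz^{(j)})(1-N_{S\setminus j})}{1-N_S}.$$
By (6) this factor is at least $1$, and it equals $1$ if $j$ is binding. The last assertion holds because all $N_S$ vanish at $T$. □

**The reply of the market.** Now fix an admissible strategy $\pi$. In a given scenario, let $X$ be its wealth and put
$$Y=G^{1-\gamma}\,X/\bar X>0 .$$

**Lemma 4** (A deterministic reply) *There is a deterministic scenario in which every stress that occurs is binding and $\mathbb E\,Y(T)\le1$.*

*Proof* Call a deterministic scenario *good* if

- its stresses occur in $(0,T)$ and are binding when they occur, and
- $\mathbb E\,Y(s)\le1$, where $s$ is the time of its last stress, or $s=0$ if there is none.

The stress-free scenario is good, since there $Y(0)=1$. Choose a good scenario with the largest possible number of stresses, and let $S$ be the set of stresses that do not occur in it. We show that $\mathbb E\,Y(T)\le1$ in this scenario.

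For $j\in S$, write $h_j=h_{S,j}$ and
$$\rho_j(t)=\frac{1-\pi_S(t)^Tz^{(j)}}{1-\bar\pi_S(t)^Tz^{(j)}}>0 .$$
Suppose that $t\in(s,T)$ and $h_j(t)>0$. Adding stress $j$ at time $t$ changes nothing before $t$ and turns $Y(t)$ into $\rho_j(t)Y(t)$. The added stress is binding by Lemma 2, but by maximality the new scenario is not good. Therefore
$$\mathbb E\big[\rho_j(t)Y(t)\big]>1\qquad\text{whenever } t\in(s,T)\text{ and } h_j(t)>0. \tag{9}$$

On $(s,T]$ no stress occurs, and Itô's formula gives
$$\frac{d(X/\bar X)}{X/\bar X}=(\pi_S-\bar\pi_S)^T\big((\eta-\sigma\sigma^T\bar\pi_S)\,dt+\sigma\,dW\big),\qquad \frac{dG^{1-\gamma}}{G^{1-\gamma}}=(1-\gamma)\,\bar\pi_S^T\sigma\,dW .$$
By the product rule, the drift of $dY/Y$ is $(\pi_S-\bar\pi_S)^T\nabla\phi(\bar\pi_S)$. By (7), this equals $\sum_{j\in S}h_j(1-\rho_j)$. Thus
$$dY=Y\sum_{j\in S}h_j(1-\rho_j)\,dt+Y\,(\pi_S-\gamma\bar\pi_S)^T\sigma\,dW .$$

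Set $Q(t)=\exp\big(-\int_s^t\sum_{j\in S}h_j(v)\,dv\big)$. Then
$$Z(t)=Q(t)Y(t)+\sum_{j\in S}\int_s^tQ(v)\,h_j(v)\,\rho_j(v)\,Y(v)\,dv,\qquad t\in[s,T],$$
has no drift. It is a non-negative local martingale with integrable initial value $Y(s)$, hence a supermartingale. Tonelli's theorem and (9) yield
$$1\ \ge\ \mathbb E\,Z(T)\ \ge\ Q(T)\,\mathbb E\,Y(T)+\sum_{j\in S}\int_s^TQ(v)h_j(v)\,dv\ =\ Q(T)\,\mathbb E\,Y(T)+1-Q(T).$$
As $Q(T)>0$, we conclude that $\mathbb E\,Y(T)\le1$. □

**Minimum constant processes and optimality.** We recall the notion of [7, Definition 5].

**Definition 3** Let $X_0^\pi$ be the wealth of $\pi$ in the stress-free scenario. The minimum process of $\pi$ is
$$M^\pi(t)=U\Big(X_0^\pi(t)\,\big(1-RL_I(t,\pi_I(t))\big)\,e^{\phi^*(T-t)}\Big),\qquad t\in[0,T],$$
with $M^\pi(\infty)=U(X_0^\pi(T))$. The strategy $\pi$ is *minimum constant* if $\mathbb E\,M^\pi(\tau)$ is the same for all stopping times $\tau$ with values in $[0,T]\cup\{\infty\}$.

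**Theorem 1** (Solution of the multi-stress worst-case problem) *Let $d,n\ge1$ and $\gamma>0$, and assume (2). The strategy $\bar\pi$ of Proposition 1 is minimum constant and solves problem (1). The optimal value is*
$$U(\kappa)=U\Big(x\,\big(1-RL_I(0,\bar\pi_I(0))\big)\,e^{\phi^*T}\Big).$$
*Moreover, for every admissible strategy there is a deterministic scenario in which its expected utility is at most $U(\kappa)$.*

*Proof* By Lemma 3 and (8), every scenario satisfies
$$\mathbb E\,U(\bar X(T))\ \ge\ \mathbb E\,U(\kappa G(T))=U(\kappa).$$

Now let $\pi$ be admissible and take the scenario of Lemma 4. There $\bar X(T)=\kappa G(T)$ by Lemma 3. Since $U$ is concave with $U'(y)=y^{-\gamma}$,
$$U(X(T))\ \le\ U(\bar X(T))+\bar X(T)^{1-\gamma}\Big(\frac{X(T)}{\bar X(T)}-1\Big)=U(\kappa G(T))+\kappa^{1-\gamma}\big(Y(T)-G(T)^{1-\gamma}\big).$$
The right-hand side is integrable, and its expectation is at most $U(\kappa)$ by (8) and Lemma 4. So $\bar\pi$ is optimal and the value is $U(\kappa)$.

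Finally, $RL_I(t,\bar\pi_I(t))=N_I(t)$. This gives the stated form of $\kappa$. Together with Lemma 3 for the stress-free scenario, it also gives $M^{\bar\pi}(t)=U(\kappa G(t))$ on $[0,T]$ and $M^{\bar\pi}(\infty)=M^{\bar\pi}(T)$. By optional sampling, $\mathbb E\,M^{\bar\pi}(\tau)=U(\kappa)$ for all $\tau$. □

**Remark 2** (*Other initial states*) The optimality proof applies equally to the interval $[t,T]$ and to any set $S$ of outstanding stresses, including $S=\emptyset$. The value function is therefore
$$v_S(t;x)=U\big(x\,(1-N_S(t))\,e^{\phi^*(T-t)}\big).$$
In particular, the stress-free and one-stress solutions, which serve as input in [7], are by-products here.

**Remark 3** (*What is used about the competing strategy*) Apart from predictability and positivity of wealth, Lemma 4 needs only two properties of $\pi$. Its paths must be square integrable, and adding a stress at time $t$ must not alter the portfolio held on $[0,t]$. Theorem 1 thus remains true if the sub-strategies may depend on the dates of earlier stresses. No moment condition on $\pi$ is required.

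**Remark 4** (*Meaning of the weights*) If the outstanding stresses arrived with hazard rates $h_j$, then $Q(v)h_j(v)\,dv$ would be the probability that the next one is of type $j$ and falls into $dv$. Likewise, $Q(T)$ would be the probability of no further stress. The last step of Lemma 4 is an average under this law.

## 5 A verification theorem

To identify a strategy computed piece by piece, it now suffices to check that its relative worst-case loss solves (5).

**Theorem 2** (Verification theorem) *Assume (2) and let $\emptyset\ne S\subseteq I$. Let $p:[0,T]\to\mathbb R^d$ be right-continuous, with $y_j(t):=p(t)^Tz^{(j)}<1$ for $j\in S$ and $RL_S(T,p(T))=0$. Suppose there are times $0=t_0<\dots<t_{k+1}=T$ and, for each interval $(t_i,t_{i+1}]$, a non-empty set $A\subseteq S$ such that the following holds on that interval.*

*(a) For some $\lambda_j(t)\ge0$, $j\in A$,*
$$p(t)=\pi^*-\frac1\gamma(\sigma\sigma^T)^{-1}\sum_{j\in A}\lambda_j(t)\,z^{(j)}.$$

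*(b) Every $j\in A$ attains the minimum in the definition (3) of $RL_S(t,p(t))$.*

*(c) For every $j\in A$, the function $y_j$ is differentiable (from the left at $t_{i+1}$) and*
$$y_j'=(1-y_j)\Big(\phi(p)-\phi^*-\frac{N_{S\setminus j}'}{1-N_{S\setminus j}}\Big).$$

*Then $p=\bar\pi_S$. In particular, for $S=I$, using $p$ until the first stress and the sub-strategies of $\bar\pi$ afterwards solves problem (1).*

*Proof* Let $N(t)=RL_S(t,p(t))$ and consider one of the intervals. By (b), $1-N=(1-y_j)(1-N_{S\setminus j})$ for $j\in A$. Taking logarithmic derivatives and using (c), we obtain
$$N'=(1-N)\big(\phi(p)-\phi^*\big).$$
The point $p(t)$ lies in $K(c(t,N(t)))$, and by (b) the constraints $j\in A$ are active. Condition (a) says that $\nabla\phi(p(t))=\sum_{j\in A}\lambda_j(t)z^{(j)}$. Hence $p(t)=\hat p(c(t,N(t)))$ by Lemma 1, and $N$ solves the differential equation in (5) on the interval.

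The function $N$ is continuous on each $(t_i,t_{i+1}]$ and right-continuous at each $t_i$, so it is continuous on $[0,T]$. Since $N(T)=0$, uniqueness for (5) gives $N=N_S$. Thus $p=\bar\pi_S$ on $(0,T]$, and also at $0$ by right-continuity. The final claim follows from Theorem 1. □

**Remark 5** (*The case of two stresses*) For $n=2$ and $S=I$ this contains [7, Theorem 3], where the sub-strategies after the first stress are the optimal ones by convention [7, Remark 3]. Property (i) of that theorem corresponds to $A=\{j\}$, and property (ii) to $A=\{1,2\}$.

Indeed, formulas (18), (20) and (21) of [7] solve the linear equations $p^Tz^{(j)}=y_j$, $j\in A$, for the multipliers in (a). The conditions on the relative losses there are (b). The function $f$ of [7] equals $\phi(p)-\phi^*$, and $N_{\{l\}}=\bar\pi_{\{l\}}^Tz^{(l)}$, so Eqs. (19), (22) and (23) of [7] are (c). If the proposed process is random, Theorem 2 is applied path by path.

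## 6 Conclusion

We have reproved the existence, optimality and verification results of Korn and Müller under their assumptions, for any finite number of stresses and for power and logarithmic utility. One quadratic program carries the whole argument. Its value defines the differential equation, its constraints give the investor's guarantee, and its multipliers lead to a deterministic scenario in which a given competitor cannot exceed that guarantee.
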